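# The Price of Re-Planning in Markov Decision Processes under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that learns to control an unknown ergodic Markov decision process under $M$ average cost constraints. The UCRL-CMDP algorithm of Singh, Gupta and Shroff recomputes an optimistic policy every $L=\lceil T^{\alpha}\rceil$ steps. Its $\tilde O(T^{2/3})$ regret bound charges a constant for each recomputation. We ask whether this price is really paid.

We prove that it is. The worst-case regret exponent of the algorithm is exactly $\max\{\alpha,1-\alpha\}$. On one fixed four-state problem, and however ties are broken, frequent re-planning violates the constraint by $\Omega(T/L)$, even though the policies being computed are nearly feasible and nearly optimal on average. Thus $T^{2/3}$ is the true rate at the original choice $\alpha=1/3$, and episodes of constant length can cause linear violation. Without constraints this loss is absent.

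We further show that randomness in the transitions removes the loss. Suppose that the Lagrange multiplier is unique and that every optimal state-action pair leads to a next state of random relative value. Then episodes of constant length already give a regret vector of $\tilde O(\sqrt T)$, however many optimal policies there are.

## I. Introduction

In model-based reinforcement learning (RL), an agent estimates the transition probabilities of a Markov decision process (MDP), computes a policy from the estimates, and follows this policy for an episode. Long episodes keep an outdated policy in use. It is less clear what, apart from computation, is lost with short ones.

For an ergodic MDP without constraints, nothing is lost. Optimality is a property of individual actions, so any interleaving of optimal policies is again optimal.

An average cost constraint is different, since it is a property of a whole policy. Consider a transmitter that can spend its energy budget at either of two consecutive stages of a transmission, with equal benefit. One policy spends at the first stage and saves at the second, while another does the reverse. Each respects the budget. But if the transmitter changes policy between the stages, then it may pay at both. An optimistic learner is drawn to such changes, because it prefers whichever option it has tried less often.

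Most analyses never meet this issue, since they use only logarithmically many episodes. The UCRL-CMDP algorithm of Singh, Gupta and Shroff [1] uses about $T^{1-\alpha}$ episodes of equal length, and its regret bound contains a term proportional to their number. We determine whether this term belongs to the algorithm or only to its analysis.

## II. Previous Works and Our Contributions

*Re-planning in unconstrained MDPs:* UCRL2 [3] ends an episode when a visit count doubles. In communicating MDPs, re-planning at every step can cause linear regret, since the agent may spend its time traveling between the recurrent classes of good policies [4]. This mechanism is absent in ergodic MDPs, where the index rules of [5], [6] re-plan at every step and have logarithmic regret.

*Learning in constrained MDPs:* The bound of [1] is $\tilde O(T^{2/3})$, with $\alpha=1/3$. Other algorithms have since attained $\tilde O(\sqrt T)$. For ergodic problems these use incremental policy updates [7] or optimism with doubling episodes [8]. For weakly communicating problems, an efficient algorithm based on state augmentation is given in [9]. Chen, Jain and Luo [7] identify the span of the estimated bias function as the obstacle to proving this rate for UCRL-CMDP. We know of no lower bound caused by re-planning in ergodic problems, and of no guarantee for an optimistic constrained planner whose episodes have constant length.

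*Related ideas:* Haviv [10] observed that Bellman's principle can fail under constraints. That alternating between two fair Markov games can give an unfair one is Parrondo's paradox [11]. Our lower bound shows that optimism generates such an alternation by itself. Our last theorem draws on two ideas from simpler settings. UCB samples tied arms comparably often [12], and the leader among random walks changes only about $\sqrt T$ times [13].

Our contributions are the following.

1. Theorem 1 bounds all $M+1$ regrets of UCRL-CMDP by $\tilde O(\sqrt T+L+T/L)$. In particular, $\alpha=1/2$ gives $\tilde O(\sqrt T)$, without strict feasibility or knowledge of any mixing parameter. The term $T/L$ is absent from the Lagrangian combination of the regrets, and hence is absent when $M=0$.
2. Theorem 2 shows that the terms $T/L$ and $L$ are both attained. This gives the exact exponent for every $\alpha$, and shows that no analysis can improve the exponent $2/3$ of [1] at $\alpha=1/3$.
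3. Theorem 3 shows that the term $T/L$ disappears when the multiplier is unique and the optimal transitions are noisy. The agent may then re-plan a linear number of times, while its plans move a total expected distance of only $\tilde O(\sqrt T)$.

### A. Failure of frequent re-planning in constrained problems

**Example 1.** The states are $0,1,2,3$ and the actions are $0,1$.

- From state $0$, either action leads to a uniformly distributed state.
- For $j\in\{1,2\}$, the pair $(j,1)$ leads to $j+1$. We call these two pairs the *paid moves*.
- Every other pair leads to state $0$.

The single cost $c$ equals $1$ on paid moves and $0$ elsewhere, and $c^{ub}=1/15$. The reward equals $1/2$ on paid moves and on $(0,0)$, and $0$ elsewhere. Every stationary policy induces an irreducible aperiodic chain, and the problem is strictly feasible.

A policy with average cost $z$ spends a fraction $4(1-z)/7$ of its time in state $0$. If it uses action $0$ there, its average reward is $2/7+3z/14$. Hence the optimal reward is $3/10$, and the unique Lagrange multiplier is $3/14$. For $j\in\{1,2\}$, let $\pi^j$ use action $1$ with probability $1/2$ in state $j$, and action $0$ everywhere else. Both policies are feasible and optimal.

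Now use $\pi^1$ until a paid move occurs, then $\pi^2$ until the next one, and so on. A phase of $\pi^1$ contains $8$ visits to state $0$ on average. A phase of $\pi^2$ begins in state $2$, so it contains only $4$. Two paid moves therefore take $12\cdot\frac74+2=23$ steps on average, instead of $30$. The budget is exceeded by about $30\%$, although an optimal policy is in force at every step.

## III. Preliminaries

### A. Notation

There are $S$ states and $A$ actions. We write $x=(s,a)$ for a state-action pair, $x_t=(s_t,a_t)$ for the pair at time $t$, and $p(x)=p(x,\cdot)$ for the law of the next state. We let $p(x)\cdot h=\sum_{s'}p(x,s')h(s')$ and $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$.

The reward $r$, the costs $c_i$ and the thresholds $c_i^{ub}$, $i\in[M]$, are known and lie in $[-1,1]$. The kernel $p$ is unknown. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem and on the parameter $b$ below, but never on $T$ or $L$.

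### B. Constrained MDPs

For a kernel $p'$, let $\mathrm{LP}(p')$ be the problem of maximizing $\langle\mu,r\rangle$ over probability vectors $\mu$ subject to

$$\langle\mu,c_i\rangle\le c_i^{ub}\quad\forall i\in[M],\qquad \sum_a\mu(s',a)=\sum_x\mu(x)p'(x,s')\quad\forall s'. \tag{1}$$

The policy $SR(\mu)$ chooses $a$ in state $s$ with probability proportional to $\mu(s,a)$. It follows a fixed rule in states of zero mass.

**Assumption 1.** Every stationary policy induces an irreducible chain, and $\mathrm{LP}(p)$ is feasible.

The value $r^\star$ of $\mathrm{LP}(p)$ is then the optimal constrained reward rate [2]. Let $\mathcal O$ be the polytope of its optimal solutions. Let $H$ be the largest expected hitting or return time over all stationary policies and states. It is finite by compactness, and plays the role of $T_M$ in [1].

A stationary policy $\pi$ has an occupation measure $\mu_\pi$, whose state marginal satisfies $\nu_\pi(s)\ge1/H$. For $|f|\le1$, its bias $u=u_{\pi,f}$ is the solution of

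$$u(s)+\langle\mu_\pi,f\rangle=\sum_a\pi(a|s)\big[f(s,a)+p(s,a)\cdot u\big] \tag{2}$$

that vanishes at a fixed reference state. Summing (2) up to a hitting time gives $\operatorname{span}(u)\le2H$. The bias is a smooth function on the compact convex set of policies, and $\pi(a|s)=\mu_\pi(s,a)/\nu_\pi(s)$. Therefore

$$\|u_{\pi,f}-u_{\pi',f}\|_\infty\le C\|\mu_\pi-\mu_{\pi'}\|_1. \tag{3}$$

**Definition 1 (Multiplier).** A vector $\lambda^\star\ge0$ is a multiplier if there is a function $h$ on states such that, for all $x=(s,a)$,

$$\phi(x):=r^\star-r(x)+\sum_i\lambda_i^\star\big(c_i(x)-c_i^{ub}\big)+h(s)-p(x)\cdot h\ \ge0. \tag{4}$$

The pairs $(\lambda^\star,h)$ are the optimal dual solutions of $\mathrm{LP}(p)$, so a multiplier exists. If a probability vector $\mu$ satisfies the balance equations in (1) for $p'$, then averaging (4) gives

$$\langle\mu,r\rangle-r^\star=\sum_x\mu(x)\big[(p'-p)(x)\cdot h-\phi(x)\big]+\sum_i\lambda_i^\star\big(\langle\mu,c_i\rangle-c_i^{ub}\big). \tag{5}$$

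In particular, $\phi$ vanishes on the support of every $\mu\in\mathcal O$. Thus $h$ solves a Poisson equation for an irreducible chain, and $\lambda^\star$ determines it up to an additive constant.

### C. Learning Algorithms and Regret Vector

Following [1], the reward regret and the cost regrets are

$$\Delta^{(R)}(T)=r^\star T-\sum_{t=1}^Tr(x_t),\qquad \Delta^{(i)}(T)=\sum_{t=1}^Tc_i(x_t)-c_i^{ub}T.$$

We let $\mathcal R(T)$ be the largest of their $M+1$ expectations. The $\sigma$-algebra $\mathcal F_t$ contains everything that is determined before $a_t$ is drawn.

## IV. UCRL-CMDP with Episodes of Length $L$

Fix $T\ge3$, $b>1$ and an integer $1\le L\le T$, and put $\Lambda=\log(T^bSA)$. Let $N_t(x)$ and $N_t(x,s')$ count the plays of $x$ before time $t$, and those that led to $s'$. Define

$$\hat p_t(x,s')=\frac{N_t(x,s')}{N_t(x)\vee1},\qquad \epsilon_t(x)=\sqrt{\frac{2\Lambda}{N_t(x)\vee1}}.$$

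A transition kernel $p'$ is *plausible* at time $t$ if $\|p'(x)-\hat p_t(x)\|_\infty\le\epsilon_t(x)$ for all $x$. There are $K=\lceil T/L\rceil$ episodes. Episode $k$ starts at $\tau_k=(k-1)L+1$, and we set $\tau_{K+1}=T+1$.

**Algorithm 1 (UCRL-CMDP [1]).** In episode $k$:

1. Find $(\tilde\mu_k,\tilde p_k)$ that maximizes $\langle\mu,r\rangle$ over all $p'$ plausible at time $\tau_k$ and all $\mu$ feasible for $\mathrm{LP}(p')$.
2. Follow $\pi_k=SR(\tilde\mu_k)$ throughout the episode. If step 1 is infeasible, follow a fixed stationary policy instead, and set $\tilde\mu_k=0$.

All our results hold for every rule of breaking ties in step 1, including randomized and history-dependent rules.

**Theorem 1.** Let Assumption 1 hold.

(a) For every $L$,

$$\mathcal R(T)\le56(SH)^{3/2}\sqrt{A\Lambda T}+2S^2AH\,L+\frac{6HT}{L}+6.$$

(b) If $L\ge S$ and $\lambda^\star$ is a multiplier, then

$$\mathbb E\Delta^{(R)}(T)+\sum_i\lambda_i^\star\,\mathbb E\Delta^{(i)}(T)\le C\big(L+\sqrt{T\log T}\big),$$

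where $C$ may also depend on $\lambda^\star$.

## V. Proof of Theorem 1

The lemmas of this section assume $L\ge S$. Put $B=\lceil2H\rceil$ if $L\ge3H$, and $B=S$ otherwise. Under any stationary policy and from any initial state, a given state is visited in a block of $B$ steps with probability at least some $\kappa_0>0$. In the first case, Markov's inequality allows $\kappa_0=1/2$. In the second case, this follows from irreducibility and compactness. Let $\kappa=\kappa_0/(4B)$. Then $\kappa\ge1/C$ always, and $\kappa\ge1/(24H)$ if $L\ge3H$.

Define the planned counts $\bar N_k(x)=L\sum_{j<k}\tilde\mu_j(x)$. Let $\sigma$ be the first time $t\le T$ at which one of the conditions

$$\|\hat p_t(x)-p(x)\|_\infty\le\tfrac34\epsilon_t(x)\quad\forall x, \tag{6}$$

$$N_t(x)\ge\kappa\bar N_k(x)-\Lambda\quad\forall x,\ \text{ if }t=\tau_k, \tag{7}$$

fails. Let $\sigma=T+1$ if there is no such time. If $\tau_k<\sigma$, then $p$ is plausible, so step 1 is feasible and $\langle\tilde\mu_k,r\rangle\ge r^\star$.

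**Lemma 1.** $\mathbb P(\sigma\le T)\le3/T$.

*Proof.* Condition (6) is automatic for unplayed pairs. For a given $x$, $s'$ and sample size, Hoeffding's inequality bounds its failure probability by $2e^{-9\Lambda/4}$. A union bound over $S^2AT$ cases gives at most $2/T$.

For (7), fix $x=(s,a)$, and mark $\lfloor L/B\rfloor\ge L/(2B)$ disjoint blocks in each complete episode. Let $I_n$ indicate that $x$ is played in the $n$-th block, and let $P_n$ be its conditional probability at the start of that block. In episode $j$ we have $P_n\ge\kappa_0\pi_j(a|s)\ge\kappa_0\tilde\mu_j(x)$. The process $\exp\sum_{n\le m}(P_n/2-I_n)$ is a supermartingale, so it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. If it does not, then (7) holds for $x$. Finally, $SAe^{-\Lambda}\le1/T$. ∎

Let $e_t(x)=\min\{1,\epsilon_t(x)\}$. For $\tau_k<\sigma$, define

$$w_k=\langle\tilde\mu_k,e_{\tau_k}\rangle,\qquad q_k=\langle\tilde\mu_k,e_{\tau_k}^2\rangle.$$

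For the other episodes, put $w_k=q_k=0$.

**Lemma 2.** For every $k\le K$,

$$L\sum_{j\le k}w_j\le SAL+4\sqrt{SA\Lambda kL/\kappa},\qquad \sum_{j\le k}q_j\le C\Lambda^2.$$

*Proof.* For $\tau_j<\sigma$ we have $e_{\tau_j}(x)^2\le\min\{1,4\Lambda/(\kappa\bar N_j(x))\}$. This is trivial if $\kappa\bar N_j(x)\le4\Lambda$, and follows from (7) otherwise.

The increments of $\bar N_j(x)$ are at most $L$. Hence, for nonincreasing $G$ with values in $[0,1]$,

$$\sum_{j\le k}L\tilde\mu_j(x)\,G(\bar N_j(x))\le L+\int_0^{\bar N_{k+1}(x)}G(n)\,dn.$$

Apply this to $\min\{1,4\Lambda/(\kappa n)\}$ and to its square root. Then sum over $x$, using $\sum_x\bar N_{k+1}(x)\le kL\le2T$ and, for the square root, the Cauchy–Schwarz inequality. ∎

The next lemma is a standard perturbation identity. We apply it with the bias of the true MDP, so that no property of the optimistic chain is needed.

**Lemma 3.** If $\tau_k<\sigma$, then $\|\tilde\mu_k-\mu_{\pi_k}\|_1\le2SHw_k$.

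*Proof.* Let $|f|\le1$ and $u=u_{\pi_k,f}$. Average (2) over the state marginal of $\tilde\mu_k$, and use the balance equations for $\tilde p_k$. This gives

$$\langle\tilde\mu_k-\mu_{\pi_k},f\rangle=\sum_x\tilde\mu_k(x)\,(\tilde p_k-p)(x)\cdot u.$$

The claim follows from $\|(\tilde p_k-p)(x)\|_1\le2Se_{\tau_k}(x)$ and $\operatorname{span}(u)\le2H$. ∎

*Proof of Theorem 1.* Let $f\in\{r,c_1,\dots,c_M\}$ and $u_k=u_{\pi_k,f}$. Summing (2) along the trajectory gives

$$\mathbb E\sum_{t=1}^Tf(x_t)=\mathbb E\sum_{k=1}^K(\tau_{k+1}-\tau_k)\langle\mu_{\pi_k},f\rangle+\mathbb E\,\Xi_f, \tag{8}$$

where the *re-planning term* is

$$\begin{aligned}\Xi_f&=\sum_{k=1}^K\big[u_k(s_{\tau_k})-u_k(s_{\tau_{k+1}})\big]\\&=u_1(s_1)-u_K(s_{T+1})+\sum_{k<K}(u_{k+1}-u_k)(s_{\tau_{k+1}}).\end{aligned} \tag{9}$$

(a) If $L<3H$, the bound exceeds $2T$ and is trivial. Let $L\ge3H$. Then $L\ge S$, since $\nu_\pi\ge1/H$ implies $H\ge S$. By Lemma 3, for $\tau_k<\sigma$,

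$$r^\star-\langle\mu_{\pi_k},r\rangle\le2SHw_k,\qquad \langle\mu_{\pi_k},c_i\rangle-c_i^{ub}\le2SHw_k. \tag{10}$$

Summing these with Lemma 2 gives the first two terms of the bound. Next, $|\Xi_f|\le2HK\le4HT/L$. By Lemma 1, the episodes with $\tau_k\ge\sigma$ add at most $2T\cdot3/T=6$.

(b) By (4), the left side differs from $\mathbb E\sum_t\phi(x_t)$ by at most $\operatorname{span}(h)$. Since $\phi\ge0$ and $\nu_{\pi_k}\ge1/H$, the conditional expectation of this sum over episode $k$ is at most

$$L\max_s\sum_a\pi_k(a|s)\phi(s,a)\le LH\langle\mu_{\pi_k},\phi\rangle.$$

If $\tau_k<\sigma$, this is at most $CLw_k$, by (10) and by (5) with $p'=p$. Lemmas 1 and 2 complete the proof. ∎

## VI. The Price of Re-Planning

We now show that both of the terms involving $L$ in Theorem 1(a) are necessary.

**Theorem 2.**

(a) There is a constant $L_0$ such that, on Example 1 and for all $L_0\le L\le T$,

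$$\mathbb E\Delta^{(1)}(T)\ge\frac{T}{2000\,L}-C\big(L+\sqrt{T\log T}\big).$$

(b) There is a two-state problem satisfying Assumption 1 on which $\mathbb E\Delta^{(R)}(T)\ge L/30-C$ for all $L\le T$.

Consequently, if $L=\lceil T^\alpha\rceil$ with $0<\alpha<1$, then

$$\sup\ \limsup_{T\to\infty}\frac{\log(1\vee\mathcal R(T))}{\log T}=\max\{\alpha,1-\alpha\},$$

where the supremum is over all problems satisfying Assumption 1.

## VII. Proof of Theorem 2

Consider Example 1, and let $D_t=N_t(1,1)-N_t(2,1)$. We call episode $k$ *accurate* if $\tau_k<\sigma$ and $w_k\le1/200$. In an accurate episode, the agent assigns its whole budget to the paid move that it has tried less often.

**Lemma 4.** Let episode $k$ be accurate, and put $z_j=\tilde\mu_k(j,1)$ for $j=1,2$. Then $\pi_k(0|0)=1$, $z_1+z_2=1/15$, and $z_j\le\pi_k(1|j)\le3/5$. Moreover, $\pi_k(1|2)=0$ if $D_{\tau_k}<0$, and $\pi_k(1|1)=0$ if $D_{\tau_k}>0$.

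*Proof.* We omit the time index $\tau_k$. For any feasible $(\mu,p')$, write $m=\mu(0,0)$, $m'=\mu(0,1)$ and $z_j=\mu(j,1)$. The objective is $(m+z_1+z_2)/2$.

At the optimum the objective is at least $3/10$, so $m\ge8/15$. Since $w_k\le1/200$, this gives $\epsilon(0,0)\le1/100$. By (6), every entry of a plausible row $p'(0,0,\cdot)$ is then at least $0.23$.

Put $\bar p=\hat p(0,0,0)+\epsilon(0,0)\in[1/4,0.27]$ and $e_j=e(j,1)$. A plausible kernel leads from $(j,1)$ to $0$ with probability at most $e_j$. The balance equation at state $0$ therefore gives

$$m+m'\le\bar pm+m'+e_1z_1+e_2z_2+(1-m-m'-z_1-z_2).$$

Hence

$$m+z_1+z_2\le\frac{1-m'}{2-\bar p}+\sum_{j=1}^2\Big(1-\frac{1-e_j}{2-\bar p}\Big)z_j. \tag{11}$$

The coefficient of $z_j$ is positive and strictly increasing in $e_j$. So the right side is maximized exactly when $m'=0$ and the whole budget is placed on indices with the largest $e_j$.

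This maximum is attained. Let $j$ be such an index. In the row $\hat p(0,0,\cdot)$, add $\epsilon(0,0)$ to the entry for state $0$, and subtract a third of this from each other entry. Let $(j,1)$ lead to $0$ with probability $e_j$, and to $j+1$ otherwise. Keep all other rows equal to the true ones. Take $m'=0$, $z_j=1/15$, $z_{3-j}=0$, and

$$m=\frac{1-(1-e_j)/15}{2-\bar p}\ge\frac8{15}.$$

State $j$ receives mass at least $0.23m>1/15$. So assigning the remaining inflow of states $1,2,3$ to action $0$ gives a feasible $\mu$, with equality in (11).

Every optimal solution therefore maximizes the right side of (11). It gives each of the states $1,2$ a mass of at least $0.23\cdot8/15>1/9$, which yields the bounds on $\pi_k$. Finally, $\min\{e_1,e_2\}\le15w_k<1$, so $e_1-e_2$ has the sign of $-D_{\tau_k}$. ∎

In an accurate episode, every state thus leads to $0$ with probability at least $1/4$. The next lemma will show that the choice of the next policy is nearly independent of the state in which it is made.

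**Lemma 5.** If episode $k<K$ is accurate and $L/2\le n\le L$, then

$$\max_{d\in\mathbb Z}\ \mathbb P(D_{\tau_k+n}=d\mid\mathcal F_{\tau_k})\le C/\sqrt L.$$

*Proof.* Divide the $n$ steps into blocks of three transitions and a remainder, and condition on the states at the ends of the blocks. The increments of $D$ over these pieces are then independent.

Choose $j$ with $z_j\ge1/30$. A block from $0$ to $0$ follows the path $0,0,0,0$ with conditional probability at least $1/64$. It follows the path $0,j,j+1,0$ with conditional probability at least $\frac14\cdot\frac1{30}\cdot\frac25=\frac1{300}$. The two increments differ, so no value of the increment has probability above $1-1/300$.

If $Q$ blocks run from $0$ to $0$, the Kolmogorov–Rogozin inequality (Appendix B) bounds every conditional atom of $D_{\tau_k+n}$ by $C(1+Q)^{-1/2}$. The number $Q$ stochastically dominates a binomial variable with parameters $\lfloor n/6\rfloor$ and $1/16$. Hence $\mathbb E(1+Q)^{-1/2}\le C/\sqrt L$. ∎

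*Proof of Theorem 2.* (a) We say that an accurate episode has *type 1* if $D_{\tau_k}<0$, and *type 2* if $D_{\tau_k}>0$. All other episodes have *type 0*. Put

$$W=\mathbb E\sum_kw_k,\qquad \Gamma=1+W+KL^{-1/4}.$$

The expected number of episodes that are not accurate is at most $200W+3$. An accurate episode $k<K$ ends with $D=0$ with probability at most $C/\sqrt L$. So the expected number of episodes of type 0 is at most $C\Gamma$.

In an episode of type $j\in\{1,2\}$, only the paid move $(j,1)$ is used. If it is chosen with probability $\theta$, the true average cost is $\theta/(7+\theta)$. Lemma 3 then gives $|\theta-1/2|\le Cw_k$. Thus the cost bias $u_k$ and the stationary law $\nu_{\pi_k}$ are within $Cw_k$ of those of $\pi^j$. With reference state $0$, these are

$$u^1=\tfrac1{15}(0,6,-1,-1),\qquad \nu^1=\tfrac1{15}(8,2,3,2),$$

$$u^2=\tfrac1{15}(0,-1,6,-1),\qquad \nu^2=\tfrac1{15}(8,2,2,3).$$

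For $g=u^2-u^1$, we have $\nu^1\cdot g=7/225$ and $\nu^2\cdot g=0$. For $k<K$, define the switching events

$$E_k^1=\{k\text{ has type }1,\ D_{\tau_{k+1}}>0\},\qquad E_k^2=\{k\text{ has type }2,\ D_{\tau_{k+1}}<0\},$$

and let $n_j=\sum_{k<K}\mathbb P(E_k^j)$.

*The cost of a switch.* If neither $k$ nor $k+1$ has type 0, their types differ exactly on $E_k^1\cup E_k^2$. So (9) gives

$$\mathbb E\,\Xi_c\ge\sum_{k<K}\mathbb E\Big[g(s_{\tau_{k+1}})\big(\mathbf 1_{E_k^1}-\mathbf 1_{E_k^2}\big)\Big]-C\Gamma.$$

Let $\ell=\lceil L^{1/4}\rceil$, which is at most $L/2$ for large $L$. In the definition of $E_k^j$, replace $D_{\tau_{k+1}}$ by $D_{\tau_{k+1}-\ell}$. The event changes only if $|D_{\tau_{k+1}-\ell}|\le\ell$, which has probability at most $CL^{-1/4}$ by Lemma 5.

The new event belongs to $\mathcal F_{\tau_{k+1}-\ell}$. Given this $\sigma$-algebra, the law of $s_{\tau_{k+1}}$ is within $(3/4)^\ell$ of $\nu_{\pi_k}$ in total variation. It follows that

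$$\mathbb E\,\Xi_c\ge\tfrac7{225}\,n_1-C\Gamma. \tag{12}$$

*The number of switches.* Let $G_k$ be the number of paid moves in episode $k<K$. If the episode has type $j\in\{1,2\}$, all of them move $D$ in the same direction, initially toward zero. Hence

$$|D_{\tau_{k+1}}|\le|D_{\tau_k}|-G_k+2L\,\mathbf 1_{E_k^j}.$$

By (2) and Lemma 3, $\mathbb E[G_k\mid\mathcal F_{\tau_k}]\ge L/15-CLw_k-C$. An episode of type 0 increases $|D|$ by at most $L$. Sum over $k<K$, take expectations and divide by $L$. Since $D_1=0$, we obtain

$$2(n_1+n_2)\ge K/15-C\Gamma.$$

Between two occurrences of $E^2$, some episode takes $D$ from a nonpositive to a positive value. That episode either has type 0 or is an occurrence of $E^1$. Thus $n_2\le n_1+C\Gamma$, and so $n_1\ge K/60-C\Gamma$.

*Conclusion.* By (12), $\mathbb E\,\Xi_c\ge7K/13500-C\Gamma$. Since $7/13500>1/2000$, for sufficiently large $L_0$ this is at least $K/2000-C(1+W)$.

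In accurate episodes, $\langle\mu_{\pi_k},c\rangle\ge1/15-Cw_k$ by Lemmas 3 and 4. This also holds in the other episodes before $\sigma$, since there $w_k>1/200$. Now (8) and Lemma 1 give

$$\mathbb E\Delta^{(1)}(T)\ge K/2000-C(1+LW).$$

Finally, $LW\le C(L+\sqrt{\Lambda T})$ by Lemma 2.

(b) Take states $1,2$, actions $0,1$, and a cost that is identically zero, with a positive threshold. The pair $(1,0)$ earns $1/2$ and stays in state $1$ with probability $3/4$. The pair $(1,1)$ earns $3/5$, and state $2$ earns nothing. Every pair other than $(1,0)$ leads to a uniformly distributed state. Then $r^\star=1/3$.

Initially every kernel is plausible, so $\tilde\mu_1$ is the point mass at $(1,1)$. The expected reward of the first episode is therefore at most $3L/10+1$. By (4), that of the remaining steps is at most $(T-L)/3+C$. This proves (b).

The last assertion follows from Theorem 1(a), together with (a) for $\alpha<1/2$ and (b) for $\alpha\ge1/2$. ∎

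## VIII. Learning with Short Episodes

In Example 1 the paid moves have no random outcome. Their optimistic values are determined by their counts, and keep overtaking one another. When the outcomes are random, one observation moves an estimate by about $1/t$, but moves a confidence radius by only about $t^{-3/2}$. This suggests that the competing values behave like random walks and rarely cross. We prove this under the following condition.

**Assumption 2.**

1. The multiplier $\lambda^\star$ is unique.
2. Let $h$ be the associated function in (4), and let $U$ be the set of pairs that have positive mass under some $\mu\in\mathcal O$. For every $x\in U$, the function $h$ is not constant on the support of $p(x)$.

The multipliers are the supergradients of $r^\star$ as a concave function of the thresholds. So the first condition holds for almost every feasible threshold vector. If all transition probabilities are positive, the second condition says only that $h$ is not constant. Example 1 satisfies the first condition, so the second cannot be omitted from the next result.

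**Theorem 3.** Let Assumption 1 hold. Suppose that either $\mathcal O$ is a single point, or Assumption 2 holds. Then, for all $S\le L\le T$,

$$\mathcal R(T)\le C\big(L+\sqrt T\log^{5/2}T\big).$$

## IX. Proof of Theorem 3

By (3), (8)–(10) and Lemmas 1–3, it suffices to show that

$$\mathbb E\sum_{k:\ \tau_{k+1}<\sigma}\|\tilde\mu_{k+1}-\tilde\mu_k\|_1\le C\big(L+\Lambda^{5/2}\sqrt T\big). \tag{13}$$

We may assume that $T$ exceeds a constant depending on the problem.

Let $\tau_k<\sigma$. The vector $\tilde\mu_k$ satisfies the cost constraints and earns at least $r^\star$. It violates the balance equations for $p$ by at most $2Sw_k$. By Hoffman's bound (Appendix B), there is $\bar\mu_k\in\mathcal O$ with

$$\|\tilde\mu_k-\bar\mu_k\|_1\le Cw_k. \tag{14}$$

If $\mathcal O$ is a single point, (13) now follows from Lemma 2. Henceforth let Assumption 2 hold. Define $\bar e_k=\max_{x\in U}e_{\tau_k}(x)$, and for $t<\sigma$ define the index

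$$y_t(x)=\max\{(p'-p)(x)\cdot h:\ p'\text{ plausible at time }t\}.$$

It satisfies $0\le y_t(x)\le Ce_t(x)$. We first show that the algorithm maximizes this linear index over $\mathcal O$, up to an error of second order.

**Lemma 6.** If $\tau_k<\sigma$, then

$$\bar e_k\le Cw_k,\qquad w_k\le2\bar e_k+Cq_k,\qquad \max_{\mu\in\mathcal O}\langle\mu-\bar\mu_k,y_{\tau_k}\rangle\le Cw_k^2.$$

*Proof.* We omit the indices $k$ and $\tau_k$. Let $V=\langle\tilde\mu,r\rangle-r^\star\ge0$. By (5),

$$V\le\langle\tilde\mu,y-\phi\rangle\le Cw. \tag{15}$$

We obtain three lower bounds on $V$ by applying (5) to the feasible points constructed in Lemma 9 (Appendix A).

First, choose $x\in U$ with $e(x)=\bar e$. Within the support of $p(x)$, move mass $\eta=\bar e/C_0$ from a state with smaller $h$ to one with larger $h$. If the constant $C_0$ is large, the result is a kernel, and it is plausible by (6). Apply Lemma 9(a) to the point $\mu^\circ$ of that lemma. For large $C_0$ we get $\mu'(x)\ge\mu^\circ(x)/2$, and hence $V\ge\bar e/C$. With (15), this proves the first claim.

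Second, let $x\notin U$, and replace only the row $p(x)$ by a row that attains $y(x)$. Lemma 9(b) gives $y(x)-\phi(x)\le CV$.

Third, replace every row in $U$ by a row that attains its index. If $\bar e$ is below a small constant, Lemma 9(a) gives

$$V\ge\langle\mu,y\rangle-C\bar e^2\qquad\forall\mu\in\mathcal O.$$

For larger $\bar e$, this holds trivially after increasing $C$.

By (14), the mass of $\tilde\mu$ outside $U$ is at most $Cw$. Splitting (15) between $U$ and its complement, we find

$$\langle\mu,y\rangle-C\bar e^2\le V\le\langle\bar\mu,y\rangle+Cw\bar e+CwV.$$

This proves the third claim, since $\bar e$ and $V$ are at most $Cw$. The same splitting and the Cauchy–Schwarz inequality give $w\le\bar e+\sqrt{Cwq}$, which proves the second. ∎

Put $k_0=L+\lceil\sqrt T\rceil$ and $t_0=(k_0-1)L+1\ge\sqrt T$. Let $\beta(x)$ be the maximum of $\xi\cdot h$ over vectors $\xi$ that sum to zero, satisfy $\|\xi\|_\infty\le1$, and are nonnegative outside the support of $p(x)$. Define

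$$\hat y_t(x)=(\hat p_t-p)(x)\cdot h+\beta(x)\epsilon_t(x).$$

**Lemma 7.** If $t_0\le t<\sigma$ and $x\in U$, then $N_t(x)\ge t/C$ and $y_t(x)=\hat y_t(x)$.

*Proof.* Let $t$ lie in episode $k\ge k_0$. The sequence $\bar e_j$ is nonincreasing, so Lemmas 6 and 2 give

$$k\bar e_k\le C\sum_{j\le k}w_j\le C\big(1+\sqrt{\Lambda k/L}\big).$$

Since $k\ge L$ and $kL\ge t$, we obtain $e_t(x)\le C\sqrt{\Lambda/t}$. For large $T$, this is less than half the smallest positive entry of $p$. Thus $e_t(x)=\epsilon_t(x)$ and $N_t(x)\ge t/C$.

Moreover, $\hat p_t(x)$ is at least $\epsilon_t(x)$ on the support of $p(x)$, and vanishes elsewhere. The plausible rows are therefore exactly the vectors $\hat p_t(x)+\epsilon_t(x)\xi$, with $\xi$ as in the definition of $\beta(x)$. ∎

For distinct vertices $v,v'$ of $\mathcal O$, define

$$Y_t^{v,v'}=t\,\langle v-v',\hat y_t\rangle,\qquad J_t^{v,v'}=\mathbf 1\{v(x_t)\ne v'(x_t)\}.$$

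Let $\psi(z)=\Lambda/(\Lambda+|z|)$. The next lemma bounds the time spent near a tie, by a discrete form of Tanaka's local time argument.

**Lemma 8.** For $t_0\le t<\sigma$, we have $|Y^{v,v'}_{t+1}-Y^{v,v'}_t|\le C$. Moreover,

$$\mathbb E\sum_{t_0\le t<\sigma}\psi(Y_t^{v,v'})\,J_t^{v,v'}\le C\Lambda^{5/2}\sqrt T.$$

*Proof.* We omit the superscripts. Suppose that $x_t=x\in U$, and let $N=N_t(x)$. Only $\hat y(x)$ changes at this step, and it changes by

$$\frac{h(s_{t+1})-p(x)\cdot h}{N+1}+\frac{(p-\hat p_t)(x)\cdot h}{N+1}+\beta(x)\big(\epsilon_{t+1}(x)-\epsilon_t(x)\big).$$

By (6) and Lemma 7, the last two terms are $O(\sqrt\Lambda\,t^{-3/2})$, and $|Y_t|\le C\sqrt{\Lambda t}$. Since $v-v'$ vanishes outside $U$, for every value of $x_t$ we have

$$Y_{t+1}-Y_t=\frac{t+1}{N_t(x_t)+1}\,(v-v')(x_t)\,\big[h(s_{t+1})-p(x_t)\cdot h\big]+O\big(\sqrt{\Lambda/t}\big).$$

The error term is determined by $\mathcal F_t$ and $a_t$. The leading fraction lies in $[1,C]$ whenever $J_t=1$. Thus the increment is bounded. Given $\mathcal F_t$ and $a_t$, its mean is $O(\sqrt{\Lambda/t})$, and its variance is at least $J_t/C$ by Assumption 2.

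Define $F$ by $F''=\psi$ and $F(0)=F'(0)=0$. On the range $|z|\le C\sqrt{\Lambda T}$, we have $|F'|\le C\Lambda^2$ and $0\le F\le C\Lambda^{5/2}\sqrt T$. A bounded change of $z$ changes $\psi(z)$ by a bounded factor. Taylor's formula therefore gives

$$\mathbb E\big[F(Y_{t+1})-F(Y_t)\,\big|\,\mathcal F_t,a_t\big]\ge\frac{\psi(Y_t)J_t}{C}-C\Lambda^2\sqrt{\Lambda/t}.$$

Summing over $t_0\le t<\sigma$ and taking expectations proves the lemma. ∎

*Proof of Theorem 3.* We call episode $k$ *ordinary* if $k_0\le k<K$, $\tau_k<\sigma$ and $q_k\le T^{-1/2}$. By Lemma 2, at most $C(L+\Lambda^2\sqrt T)$ episodes before $\sigma$ are not ordinary. It thus suffices to bound those terms of (13) in which both $k$ and $k+1$ are ordinary.

Let $k$ be ordinary. Lemmas 6 and 7 give $w_k^2\le C\Lambda/\tau_k$. By a fixed rule, write $\bar\mu_k=\sum_v\theta_vv$ as a convex combination of the vertices of $\mathcal O$. Let $v_k$ be a vertex of largest weight, so that $\theta_{v_k}\ge1/C$. Put

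$$\gamma_v=\max_{\mu\in\mathcal O}\langle\mu-v,y_{\tau_k}\rangle\ge0.$$

By Lemma 6, $\sum_v\theta_v\gamma_v\le C\Lambda/\tau_k$, and hence also $\gamma_{v_k}\le C\Lambda/\tau_k$. Since $Y^{v_k,v}_{\tau_k}=\tau_k(\gamma_v-\gamma_{v_k})$, every vertex $v\ne v_k$ satisfies

$$Y_{\tau_k}^{v_k,v}\ge-C\Lambda,\qquad \theta_v\le C\psi\big(Y_{\tau_k}^{v_k,v}\big). \tag{16}$$

Mark $\lfloor L/S\rfloor$ consecutive blocks of $S$ steps in episode $k$, beginning at $\tau_k$. Let $\mathcal B_k$ be the set of their starting times that are less than $\sigma$, and define

$$R_k=\sum_{v\ne v_k}\ \sum_{t\in\mathcal B_k}\psi\big(Y_t^{v_k,v}\big).$$

By (14) and (16), $\|\tilde\mu_k-v_k\|_1\le C(w_k+R_k)$.

Suppose that $k+1$ is also ordinary and that $v_{k+1}\ne v_k$. Apply (16) to both episodes. The process $Y^{v_k,v_{k+1}}$ is at least $-C\Lambda$ at time $\tau_k$, and at most $C\Lambda$ at time $\tau_{k+1}$. Its increments are bounded, so its absolute value is at most $C\Lambda$ at some time in $[\tau_k,\tau_{k+1}]$. This time is within $2S$ steps of an element of $\mathcal B_k$, so $R_k\ge1/C$. Whether or not the vertex changes, we conclude that

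$$\|\tilde\mu_{k+1}-\tilde\mu_k\|_1\le C\,(w_k+w_{k+1}+R_k+R_{k+1}). \tag{17}$$

It remains to bound the sum of the $R_k$. For each $v\ne v_k$, there is a pair $x$ with $v_k(x)>v(x)$. There are finitely many vertices, so $v_k(x)\ge1/C$. For large $T$, it follows that

$$\tilde\mu_k(x)\ge\theta_{v_k}v_k(x)-Cw_k\ge1/C.$$

Hence each block of episode $k$ contains a time with $J^{v_k,v}=1$, with conditional probability at least $1/C$. Within a block that ends before $\sigma$, the value of $\psi(Y^{v_k,v})$ changes by a bounded factor. At most one block contains $\sigma$. By Lemma 8,

$$\mathbb E\sum_{k\text{ ordinary}}R_k\le C+C\sum_{v\ne v'}\mathbb E\sum_{t_0\le t<\sigma}\psi(Y_t^{v,v'})J_t^{v,v'}\le C\Lambda^{5/2}\sqrt T.$$

Together with (17) and Lemma 2, this proves (13). ∎

## X. Conclusions and Future Work

Under average cost constraints, an optimistic learner can lose a constant for every episode, even in an ergodic MDP. This fixes the regret exponent of UCRL-CMDP at $\max\{\alpha,1-\alpha\}$. The loss does not appear in the Lagrangian combination of the regrets, and noisy transitions remove it when the multiplier is unique.

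The constant in Theorem 3 depends on the problem, and we have not shown that it is uniform over nearby problems. It also remains open whether the multiplier needs to be unique, and what happens for episodes shorter than $S$ steps.

## Appendix A. A Result Used in the Proof of Theorem 3

Let $I=\{i:\lambda_i^\star>0\}$. We say that $\mu'$ is *tight for* $p'$ if it is feasible for $\mathrm{LP}(p')$ and meets the cost constraints in $I$ with equality. For such a vector, the last sum in (5) vanishes.

**Lemma 9.** Let Assumption 1 hold and let $\lambda^\star$ be unique. Then $U=\{x:\phi(x)=0\}$, and some $\mu^\circ\in\mathcal O$ has support $U$. Moreover, there is $\eta_0>0$ with the following properties.

(a) If $\mu\in\mathcal O$ and $p'$ is a kernel with $\|p'-p\|_\infty\le\eta\le\eta_0$, then some $\mu'$ supported on $U$ is tight for $p'$ and satisfies $\|\mu'-\mu\|_1\le C\eta$.

(b) If $x\notin U$ and the kernel $p'$ differs from $p$ only in row $x$, then some $\mu'$ supported on $U\cup\{x\}$ is tight for $p'$ and satisfies $\mu'(x)=\eta_0$.

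*Proof.* Since $\lambda^\star$ is unique, so is $\phi$. By strict complementarity, there is $\mu^\circ\in\mathcal O$ that is positive wherever $\phi=0$, and has positive slack in every constraint $i\notin I$. This proves the first assertion. Let $\delta>0$ be the smallest of these entries and slacks.

For a kernel $p'$, let $\Phi_{p'}$ be the linear map on $\mathbb R^U$ whose column at $x=(s,a)$ is

$$\Big(1,\ \ \mathbf 1_s-p'(x),\ \ \big(c_i(x)-c_i^{ub}\big)_{i\in I}\Big).$$

It takes values in $\mathbb R\times\mathbb R_0^S\times\mathbb R^I$, where $\mathbb R_0^S$ is the space of vectors that sum to zero.

We claim that $\Phi_p$ is onto this space. Let $(\omega,f,\ell)$ annihilate its range, so that

$$\omega+f(s)-p(x)\cdot f+\sum_{i\in I}\ell_i\big(c_i(x)-c_i^{ub}\big)=0\qquad\forall x=(s,a)\in U.$$

Averaging over $\mu^\circ$ gives $\omega=0$. Since $\phi>0$ outside $U$, the pair $(\lambda^\star+t\ell,\,h+tf)$ satisfies Definition 1 for small $|t|$. Uniqueness forces $\ell=0$ and $f$ constant, which proves the claim. Consequently, for $p'$ near $p$, the maps $\Phi_{p'}$ have uniformly bounded right inverses.

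(a) Every $\mu_1\in\mathcal O$ satisfies $\Phi_p\mu_1=(1,0,0)$. So there is $\zeta\in\mathbb R^U$ with $\Phi_{p'}(\mu_1+\zeta)=(1,0,0)$ and $\|\zeta\|_1\le C_1\eta$, where $C_1$ does not depend on $\mu_1$.

Take $\mu_1=(1-\rho)\mu+\rho\mu^\circ$ with $\rho=C_1\eta/\delta$, which is at most $1$ for small $\eta_0$. The entries of $\mu_1$ on $U$, and its slacks outside $I$, are at least $C_1\eta$. Hence $\mu'=\mu_1+\zeta$ is tight for $p'$, and $\|\mu'-\mu\|_1\le C\eta$.

(b) The column associated with $x$ under $p'$ is bounded. Choose $\zeta\in\mathbb R^U$ with $\|\zeta\|_1\le C\eta_0$ such that $\Phi_p\zeta$ equals $-\eta_0$ times this column. If $C\eta_0+\eta_0\le\delta$, then $\mu'=\mu^\circ+\eta_0\mathbf 1_x+\zeta$ is tight for $p'$. ∎

## Appendix B. Some Auxiliary Results

**Hoffman's bound [14].** For every solvable finite system of linear equations and inequalities, there is a constant $C$ with the following property. The distance from any point to the solution set is at most $C$ times the largest violation at that point.

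**Strict complementarity [15].** A linear program with a finite optimal value has optimal primal and dual solutions such that, in each complementary pair of a nonnegative variable and a slack, exactly one member is positive.

**Kolmogorov–Rogozin inequality [16].** There is an absolute constant $C$ such that, for independent integer-valued random variables $X_1,\dots,X_n$,

$$\max_d\mathbb P\Big(\sum_iX_i=d\Big)\le C\Big(\sum_i\big[1-\max_d\mathbb P(X_i=d)\big]\Big)^{-1/2}.$$
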